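\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{titlepage}
\vspace{2cm}
\begin{center}
{\bf Systems of Derrida's models as codes for the wideband broadcast channel:
optimality and its failure for three receivers}\\
\vspace{5mm}
{\em PACS 75.10.Nr -- Spin-glass and other random models\\
PACS 89.70.-a -- Information and communication theory}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}
\centerline{\bf Abstract}

Error exponents of the Gaussian broadcast channel with unlimited bandwidth are
studied above the critical rates. The hierarchical Derrida model is the best code
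among all systems of a fixed number of coupled random energy models. For three
receivers, when its first two levels freeze at different temperatures, a necessary
and sufficient condition is found for it to be the best of all codes. Where the
condition fails, a partly band-limited code beats every such system. The reliability
function is determined for three receivers when the exponent does not exceed the
rates, and for any number of receivers with distinct gains when the exponent is small.
\end{titlepage}

The random energy model (REM) is due to Derrida \cite{D1}, who also gave it a
hierarchical form, the GREM \cite{D2}. Sourlas \cite{So} observed that a REM with a
ferromagnetic bias is a code for the Gaussian channel. This code is orthogonal
signalling, and with unlimited bandwidth no code has a better error exponent \cite{G68}.
Allakhverdian and Saakian \cite{AS} coupled two REMs by a connectivity matrix in order
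to treat correlated sources. They calculated the finite size corrections to the
magnetization, that is, the error exponents, and closed by suggesting that generalized
Derrida models might serve for broadcast channels.

The capacity region of the Gaussian broadcast channel is classical \cite{CB}. Exponents
of hierarchical codes were obtained in \cite{GKS,KM,AM}, and their relation to the GREM
is explained in \cite{Me}. Much less has been published on converses. The inner and outer
bounds of \cite{WPA} for two receivers do not meet in general, and the second-order
converse of \cite{Tan} concerns a fixed error probability. We know of no earlier result
which decides whether a hierarchical code has optimal exponents for three different
receivers.

In this work we decide it, above the critical rates. The answer depends on the channel.
The GREM is optimal when the first level of the hierarchy goes to a receiver which is not
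stronger than the second one. Otherwise it can be strictly suboptimal, and then so is every
system of finitely many coupled REMs. The cases of two receivers and of equal gains are
covered by the statements, but the new content begins with three.

\medskip
Let us consider $K\ge2$ independent uniform messages $m=(m_1,\dots,m_K)$, where $m_k$
takes $e^{NR_k+o(N)}$ values and $R_k>0$. A code is a family of vectors $x(m)$ in a
Euclidean space of arbitrary finite dimension, with $|x(m)|^2\le NP$. Receiver $k$ has
gain $c_k>0$. It observes
\begin{equation}
Y=c_k\,x(m)+Z,
\end{equation}
with $Z$ standard Gaussian, and estimates $m_k$ with average error probability $p_k$.
There is no feedback. The energy $P$ is {\em sufficient} for the exponents
$E_1,\dots,E_K$ if some sequence of codes has $p_k\le e^{-NE_k+o(N)}$ for all $k$.
Let $P_{\min}$ be the infimum of sufficient energies.

A {\em system of REMs} is a code of the form
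\begin{equation}\label{system}
x(m)=\sum_{i=1}^L\sqrt{Nb_i}\;e_{i,f_i(m)} .
\end{equation}
Here the $e_{i,f}$ are orthonormal, $L$ and $b_i>0$ do not depend on $N$, and the $f_i$
are arbitrary functions. Thus $\langle Z,x(m)\rangle$ is the energy of $L$ independent
REMs with an arbitrary constraint between their configurations, as in \cite{AS} for $L=2$.
The {\em GREM code} is the special case
\begin{equation}\label{grem}
x(m)=\sum_{l=1}^K\sqrt{Na_l}\;e_{m_1\dots m_l}.
\end{equation}
Its level $l$ freezes at the inverse temperature $\beta_l$ defined by
$R_l=\beta_l^2a_l/2$. Throughout we fix $a_l>0$ such that
\begin{equation}\label{range}
\beta_1\le\dots\le\beta_K,\qquad \beta_k<c_k\le2\beta_k\quad(1\le k\le K).
\end{equation}
The second condition says that $R_k$ lies between the critical rate $c_k^2a_k/8$ and the
capacity $c_k^2a_k/2$ of its level. We put
\begin{equation}\label{exps}
A_k=\sum_{l\ge k}a_l,\qquad
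E_k=\frac12\sum_{l\ge k}(c_k-\beta_l)_+^2\,a_l,\qquad
d_k=\min(c_k,\beta_K).
\end{equation}
The three theorems assume (\ref{range}) and refer to the exponents (\ref{exps}).

\begin{theorem}
The GREM code attains the exponents $E_k$ with energy $A_1$. No system of REMs attains
them with less.
\end{theorem}

\begin{theorem}
Suppose that $d_1\le d_2$ and that
\begin{equation}\label{middle}
d_k=d_{k+1}\quad\mbox{or}\quad d_k\le\beta_{k+1},\qquad\mbox{for each }2\le k\le K-2 .
\end{equation}
Then $P_{\min}=A_1$.
\end{theorem}

\begin{theorem}
If $d_1>d_2$ and $\beta_1<\beta_2$, then $P_{\min}<A_1$.
\end{theorem}

For $K=3$ condition (\ref{middle}) is empty. So for three receivers and
$\beta_1<\beta_2$, {\em the GREM is optimal among all codes if and only if
$c_2\ge\min(c_1,\beta_3)$}.

When all receivers need the same exponent, Theorem 2 gives the usual reliability function,
in the form of the least energy for a given exponent.

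\begin{corollary}
Let $c_1\le\dots\le c_K$ and $0<E\le\min_kR_k$. If $K\ge4$, assume also that
$c_{k+1}\ge c_k(1+\sqrt{E/R_{k+1}})$ for $2\le k\le K-2$; for distinct gains this holds
at small $E$. Define $\theta_K,\dots,\theta_1$ successively by
\begin{equation}\label{theta}
\sum_{l\ge k}R_l\left(\frac{c_k}{\max(\theta_k,\dots,\theta_l)}-1\right)_+^2=E,
\qquad 0<\theta_k<c_k .
\end{equation}
The least energy sufficient for the exponent $E$ at all receivers is
\begin{equation}
\sum_{l=1}^K\frac{2R_l}{\max(\theta_1,\dots,\theta_l)^2}.
\end{equation}
\end{corollary}

We begin with the direct parts and then turn to the converses.

\medskip
{\em Let us calculate the finite size effects for the GREM code.}
To a node $w=(m_1,\dots,m_l)$ of the tree attach the statistic
$I_l=\langle Y,e_w\rangle^2/2N$. Receiver $k$ finds $m_1,\dots,m_k$ in turn. At step $j$ it
chooses the child of the current node with the largest score. The score of a child is the
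maximum of $\sum_{l=j}^i(I_l-R_l)$ over $i\ge j$ and over all paths from this child down to
level $i$. This is a multilevel form of the decoder of \cite{AM}.

Consider step $j$, started from the correct node. Let $S=\max_i\sum_{l=j}^i(I_l-R_l)$
along the transmitted path. Given the statistics of that path, any path through a wrong
child satisfies
\begin{equation}\label{moment}
\E\exp\Big(\vartheta N\sum_{l=j}^iI_l\Big)=O(1)\qquad\mbox{for fixed }0<\vartheta<1 .
\end{equation}
By the union bound the conditional probability of error is at most
$\exp[-\vartheta NS_++(1-\vartheta)N\sum_lR_l+o(N)]$.

Write $c=c_k$. On the transmitted path $\langle Y,e_w\rangle=\kappa_l\sqrt{Na_l}$, so
$I_l=\kappa_l^2a_l/2$, and the $\kappa_l$ have the large deviation rate
$D=\frac12\sum(c-\kappa_l)^2a_l$. Varadhan's lemma and $\vartheta\to1$ show that the
exponent of step $j$ is at least $\min(D+S_+)$. For $l\ge j$ let $\gamma_l$ be the point of
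$[c/2,c]$ nearest to $\beta_l$. For $l<j$ let $\gamma_l=c$. Put $\rho_l=c/\gamma_l-1$.
Since $1\ge\rho_j\ge\dots\ge\rho_K\ge0$, we have $S_+\ge\sum_l\rho_l(I_l-R_l)$. So the
exponent of the step is at least
\begin{equation}\label{lagr}
\min\Big(D+\sum_l\rho_lI_l\Big)-\sum_l\rho_lR_l .
\end{equation}
The minimum equals $\frac c2\sum(c-\gamma_l)a_l$, and (\ref{lagr}) becomes
\begin{equation}\label{step}
\sum_{l\ge j}\frac{a_l(c-\gamma_l)(c\gamma_l-\beta_l^2)}{2\gamma_l}.
\end{equation}
By (\ref{range}) the terms with $l\ge k$ add up to $E_k$, and those with $j\le l<k$ are
strictly positive. This proves the first statement of Theorem 1.

\medskip
{\em Now let $d_1>d_2$ and $\beta_1<\beta_2$; we prove Theorem 3.}
In this case $K\ge3$ and $\beta_2<c_2<d_1\le\beta_K$. The idea is to confine level 2, together
with a small part of level $K$, to a band of limited width. That part disturbs receiver 2.
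But it also raises the power in the band, and receiver 1 can measure this power.

Let $1/\eps$ be a large integer, $n=N/\eps$, and let $0<b<a_K$. Give each value of $m_1$ its
own subspace of dimension $n$, orthogonal to the other subspaces and to all $e_w$. In this
subspace choose independent uniform vectors $U_{m_1m_2}$ of squared length $Na_2'$. Then
choose independent uniform vectors $V_m$ of squared length $Nb$ in the same subspace,
orthogonal to $U_{m_1m_2}$. The code is
\begin{equation}\label{newcode}
x(m)=U_{m_1m_2}+V_m+\sqrt{N(a_K'-b)}\,e_m+\sum_{l\ne2,K}\sqrt{Na_l'}\,e_{m_1\dots m_l}.
\end{equation}
Its energy is $\sum a_l'$, where $a_l'=a_l+O(\eps)$ will be chosen below.

For a given path let $y$ be the projection of $Y$ on its subspace, and $s=|y|^2/n$. Let
$\varphi$ be the angle between $y$ and $U$, and $\psi$ the angle between $V$ and the
component of $y$ orthogonal to $U$. We keep the decoder and change three statistics: we put
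$I_2=-\eps^{-1}\ln\sin\varphi$, add $(s-1-\ln s)/2\eps$ to $I_1$, and add
$-\eps^{-1}\ln\sin\psi$ to $I_K$.

The bound (\ref{moment}) remains true. Indeed, a wrong subspace contains pure noise, so
$\Prob(\frac n2(s-1-\ln s)\ge t)\le2e^{-t}$. A wrong $U$ or $V$ is uniform given $Y$ and the
preceding vectors, so the sine of its angle is below $u$ with probability at most $u^{n-2}$.
Hence (\ref{lagr}) still bounds the exponent from below, with the new rate function $D$.

On the transmitted path write $y=\kappa U+\kappa'V+z$, with $z$ orthogonal to $U,V$ and
$|z|^2=n\sigma^2$. With $a=a_2'$, the subspace contributes to $D$ the amount
\[
\tfrac12(c-\kappa)^2a+\tfrac12(c-\kappa')^2b+(\sigma^2-1-\ln\sigma^2)/2\eps .
\]
Put $\sqrt s=1+\eps t$, $\cos\varphi=\sqrt\eps\,\xi$ and $\cos\psi=\sqrt\eps\,\eta$. Then
$\kappa\sqrt a=\sqrt s\,\xi$, $\kappa'\sqrt b=\sqrt s\,\eta\sin\varphi$ and
$\sigma^2=s\sin^2\varphi\sin^2\psi$. With $\ell=\sqrt a\,\xi+\sqrt b\,\eta\sqrt{1-\eps\xi^2}$,
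the contribution of the subspace to $D+\sum\rho_lI_l$ is $cJ$, where
\begin{equation}
J=\frac{c(a+b)}2-(1+\eps t)\ell+\frac1{2\eps}\left[\frac{s-1-\ln s}{\gamma_1}
-\frac{\ln(1-\eps\xi^2)}{\gamma_2}-\frac{\ln(1-\eps\eta^2)}{\gamma_K}\right].
\end{equation}
Since $s-1-\ln s\ge\eps^2t^2$ and $\gamma_l\le c$, we have
$J\ge-\ell-c\eps\ell^2/2+(\xi^2+\eta^2)/2c$. So $\xi,\eta$ stay bounded at the minimum as
$\eps\to0$. Stationarity in $t$ gives $\sqrt s-1/\sqrt s=\eps\gamma_1\ell$, so $t$ stays
bounded too. On bounded sets $J=J_0+\eps J_1+O(\eps^2)$, where
\begin{align*}
J_0&=\frac{c(a+b)}2-\sqrt a\,\xi-\sqrt b\,\eta+\frac{\xi^2}{2\gamma_2}+\frac{\eta^2}{2\gamma_K},\\
J_1&=\frac{t^2}{\gamma_1}-t(\sqrt a\,\xi+\sqrt b\,\eta)+\frac{\sqrt b\,\eta\xi^2}2
+\frac{\xi^4}{4\gamma_2}+\frac{\eta^4}{4\gamma_K}.
\end{align*}
The unique minimum of $J_0$ is at $\xi=\gamma_2\sqrt a$, $\eta=\gamma_K\sqrt b$. We minimize
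$J_1$ over $t$ at this point and add the orthogonal coordinates. This gives
\begin{multline}\label{expansion}
\min\Big(D+\sum_l\rho_lI_l\Big)=\frac c2\sum_l(c-\gamma_l)a_l'\\
+\frac{c\eps}4\Big[(\gamma_2-\gamma_1)(\gamma_2a_2+\gamma_Kb)^2
+(\gamma_K-\gamma_2)\gamma_K^2b^2\Big]+o(\eps).
\end{multline}

Fix $C>\max_{k\ge3}c_k^3/(c_k-\beta_k)$, and put
\[
h=\tfrac12(\beta_2a_2+c_2b)^2+b^2,\qquad
g=\frac{(\beta_2-\beta_1)\beta_2a_2(d_1-c_2)}{2(c_1-\beta_1)}>0 .
\]
Choose
\begin{equation}
a_1'=a_1-\eps(h+gb),\qquad a_2'=a_2+\eps h,\qquad a_l'=a_l+\eps Cb^2\quad(l\ge3).
\end{equation}
By (\ref{step}) the steps $j<k$ have exponent above $E_k$ when $\eps$ is small. For $j=k$,
(\ref{expansion}) gives the exponent $E_k+\frac12c_k\eps Q_k+o(\eps)$, with the following
bounds on $Q_k$.

For $k\ge3$ we have $\gamma_1=\gamma_2=c_k$, so $Q_k\ge[(c_k-\beta_k)C-c_k^3/2]b^2>0$.

For $k=2$ we have $(\gamma_1,\gamma_2,\gamma_K)=(c_2,\beta_2,c_2)$, so
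$Q_2\ge(c_2-\beta_2)b^2>0$.

For $k=1$ we have $(\gamma_1,\gamma_2,\gamma_K)=(\beta_1,\beta_2,d_1)$, so
\begin{align*}
Q_1&\ge(\beta_2-\beta_1)\big[\tfrac12(\beta_2a_2+d_1b)^2-h\big]-(c_1-\beta_1)gb\\
&\ge(c_1-\beta_1)gb-(\beta_2-\beta_1)b^2 .
\end{align*}

The energy is $A_1-\eps[gb-(K-2)Cb^2]$. Take first $b$ and then $\eps$ small. All exponents
of the random code then exceed the $E_k$, while its energy is below $A_1$. By Markov's
inequality one realization is good for all $K$ receivers. Theorem 3 is proved.

\medskip
{\em Let us consider now an arbitrary sequence of codes} which attains the $E_k$ with
energy $P$. Adding a coordinate that the receivers ignore, we may assume that $X=x(m)$ has
$|X|^2=NP$. As in every sphere-packing bound \cite{SP}, we look for an atypical noise under
which a message cannot be decoded. For the GREM this noise shrinks each level by its own
factor. A general code has no levels, so we create them by successive filtering. For one
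level this is the relation between filtering and information found in \cite{Du}.

Take numbers $0<\gamma_1\le\dots\le\gamma_K$, called speeds, and a Brownian motion $B_\tau$,
$0\le\tau\le1$, independent of $m$. Put $X^K=X$, $B^K=B$ and
$\F^K_\tau=\sigma(m,B_{[0,\tau]})$. For $l=K,\dots,1$ define
\begin{equation}\label{nested}
\begin{aligned}
Y^l_\tau&=B^l_\tau+\gamma_l\int_0^\tau X^l,&\qquad
\F^{l-1}_\tau&=\sigma(m_1,\dots,m_{l-1},Y^l_{[0,\tau]}),\\
X^{l-1}_\tau&=\E[X|\F^{l-1}_\tau],&
B^{l-1}_\tau&=Y^l_\tau-\gamma_l\int_0^\tau X^{l-1}.
\end{aligned}
\end{equation}
Then $\F^{l-1}_\tau\subset\F^l_\tau$. By the innovation theorem \cite{LS}, $B^l$ is an
$\F^l$-Brownian motion. All drifts are $O(\sqrt N)$, so Girsanov's theorem applies below.
Integrals without limits are over $[0,1]$. Put
\begin{equation}
\Delta^l=X^l-X^{l-1},\qquad \alpha_l=\frac1N\int|\Delta^l|^2,\qquad T_k=\sum_{l\ge k}\alpha_l .
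\end{equation}
The random variables $\alpha_k,T_k$ play the roles of $a_k,A_k$. They depend only on the
speeds $\gamma_k,\dots,\gamma_K$. We write $T\gtrsim A$ if $\Prob(T<A-\delta)\to0$ for every
$\delta>0$.

We have $dB^{l-1}=dB^l+\gamma_l\Delta^l\,d\tau$. If $H$ is $\F^{l-1}$-progressive and
$|H|=O(\sqrt N)$, then $\gamma_l\int\langle H,\Delta^l\rangle$ is a difference of two It\^o
integrals, so it is $O(\sqrt N)$ in mean square. Hence, for constants $u_l$,
\begin{equation}\label{orth}
\frac1N\int\Big|\sum_lu_l\Delta^l\Big|^2=\sum_lu_l^2\alpha_l+o(1),\qquad
\frac1N\int|X^{k-1}|^2=P-T_k+o(1),
\end{equation}
where $o(1)$ tends to zero in mean square. In particular $T_k\gtrsim A_k$ implies $P\ge A_k$.

\begin{lemma}\label{test}
Let $\lambda(\tau)$ be a deterministic step function whose values are diagonal matrices with
entries in $[0,1]$. Put $v=\sum_{l\ge k}(\gamma_l\lambda-c_k)\Delta^l$. For every $\delta>0$,
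\[
\Prob\Big(\tfrac12\gamma_k^2\alpha_k\le R_k-\delta,\ \ \frac1{2N}\int|v|^2\le E_k-\delta\Big)\to0 .
\]
\end{lemma}

\begin{proof}
Let $W$ be an independent Brownian motion. Feed to decoder $k$ the vector
\[
\widetilde Y=\int\lambda\,dB^{k-1}+\int\sqrt{1-\lambda^2}\,dW+c_k\int X^{k-1}
=c_kX+B'_1+\int v ,
\]
where $dB'=\lambda\,dB+\sqrt{1-\lambda^2}\,dW$ defines a Brownian motion. Let $\Prob'$ be the
measure under which $B'_\tau+\int_0^\tau v$ is Brownian. Under $\Prob'$ the decoder errs with
probability $p_k$, and $\ln(d\Prob/d\Prob')=\frac12\int|v|^2+\int v\,dB'$. The last term is
$O(\sqrt N)$ in mean square. So the probability of an error together with the second event
tends to zero.

Next, put $L_i=\exp(\gamma_k\int X^i\,dY^k-\frac12\gamma_k^2\int|X^i|^2)$ for $i=k-1,k$. Under
$L_k^{-1}\Prob$ the path $Y^k$ is Brownian and independent of $m_1,\dots,m_k$. Both $L_{k-1}$ and
$\widetilde Y$ are functions of $(m_1,\dots,m_{k-1},Y^k,W)$. So under the probability measure
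$\Prob''=L_{k-1}L_k^{-1}\Prob$ the decoder is correct with probability $e^{-NR_k+o(N)}$. Here
$\ln(d\Prob/d\Prob'')=\frac12N\gamma_k^2\alpha_k+\gamma_k\int\Delta^k\,dB^k$. So the probability of a
correct decision together with the first event also tends to zero.
\end{proof}

Put $w_l=\frac12(c_k-\beta_l)_+^2$. With $\gamma_k=\beta_k$ we shall bring Lemma \ref{test} to
the form
\begin{equation}\label{alt}
\Prob\Big(\alpha_k\le a_k-\delta,\ \ \sum_{l\ge k}w_l\alpha_l\le E_k-\delta\Big)\to0
\qquad\mbox{for every }\delta>0 .
\end{equation}
The $w_l$ do not increase, $w_k>0$, and summation by parts gives
\begin{equation}\label{abel}
\sum_{l\ge k}w_l\alpha_l-E_k=w_k(T_k-A_k)-\sum_{l>k}(w_{l-1}-w_l)(T_l-A_l).
\end{equation}
Also $\alpha_k-a_k=(T_k-A_k)-(T_{k+1}-A_{k+1})$, with $T_{K+1}=A_{K+1}=0$. Therefore
\begin{equation}\label{induction}
\mbox{(\ref{alt}) and $T_l\gtrsim A_l$ for all $l>k$}\quad\Longrightarrow\quad T_k\gtrsim A_k .
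\end{equation}

\medskip
{\em First let the code be a system of REMs; we complete Theorem 1.}
Take $\gamma_l=\beta_l$ for all $l$, and $P=\sum b_i$. By (\ref{induction}) it is enough to prove
(\ref{alt}) for every $k$. A subscript $i$ will denote the projection on the $i$-th block of
(\ref{system}).

We show that each filter knows a block either almost completely or almost not at all. Fix $i$
and $l<K$. Let $\Sigma_\tau$ be the covariance of $X_i$ given $\F^l_\tau$, and let $\pi_\tau$ be
the largest conditional probability of a value of $f_i(m)$. Then
\[
\E\Big\langle X_i,\int\Sigma\,dB^l_i\Big\rangle
=\sum_{j>l}\beta_j\,\E\int\langle\Delta^j_i,\Sigma\Delta^j_i\rangle
\ge\beta_1\E\int\tr\Sigma^2 .
\]
The left side is at most $(Nb_i\,\E\int\tr\Sigma^2)^{1/2}$, so $\E\int\tr\Sigma^2=O(N)$.
As $\tr\Sigma^2\ge[Nb_i\pi(1-\pi)]^2$, we get $\E\int\pi(1-\pi)\to0$. Moreover
$|X^l_i|^2\le Nb_i\pi$ and $\E[|X_i-X_i^l|^2|\F^l_\tau]\le2Nb_i(1-\pi)$. In the norm
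$\|H\|^2=N^{-1}\E\int|H|^2$, the distance from $X_i^l$ to the pair $\{0,X_i\}$ therefore tends
to zero.

Divide $[0,1]$ into $q$ equal cells. Since $X^l$ is a martingale, freezing it at the left end
of each cell changes it by at most $\sqrt{P/q}$ in this norm. Call a quantity negligible if it
vanishes as $N\to\infty$ and then $q\to\infty$. We obtain random functions
$\chi_i^l(\tau)\in\{0,1\}$, constant on cells, with $\|X_i^l-\chi_i^lX_i\|$ negligible and
$\chi_i^K=1$. The identity $\E\langle X_i^{l-1},X_i-X_i^l\rangle=0$ shows that
$\E\int\chi_i^{l-1}(1-\chi_i^l)$ is negligible. Let $l_i(\tau)$ be the least $l\ge0$ with
$\chi_i^l=1$. Then $\|\Delta_i^l-{\bf 1}\{l_i=l\}X_i\|$ is negligible.

On block $i$ take $\lambda=\min(1,c_k/\beta_{l_i})$ if $l_i\ge1$, and $\lambda=1$ otherwise. This
$\lambda$ is random, but it has at most $(K+1)^{Lq}$ possible values. So the conclusion of
Lemma \ref{test} holds for it, by a union bound. For this choice
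$\|v+\sum_{l\ge k}(c_k-\beta_l)_+\Delta^l\|$ is negligible. Together with (\ref{orth}) this gives
(\ref{alt}), and Theorem 1 is proved. A similar reduction of a nonhierarchical model to a GREM
is known for the free energy \cite{BK}.

\medskip
{\em Now let the code be general again.} There are no blocks to which noise could be added,
so each receiver needs its own speeds. The next lemma lowers the speeds of the deep levels to a
common value $d$, as far as convex functions can see. Theorem 3 shows that the resulting
comparison of receivers cannot be reversed. The proof uses the control representation of
Gaussian integrals \cite{BD} and Pr\'ekopa's theorem that marginals of log-concave functions are
log-concave \cite{Pr}.

\begin{lemma}\label{convex}
Let $1\le j\le K$, and let $0<d\le\gamma_l$ for all $l>j$. Let $\zeta$ be bounded and
$\F^j$-progressive, and $G=B^j_1+\int\zeta$. Let $f$ be a convex Lipschitz function, which may
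depend on $m_1,\dots,m_j$. Then
\begin{equation}\label{cvx}
-\E\ln\E_Z\,e^{-f(d\,X+Z)}\le\E f(G)+\frac12\,\E\int|\zeta-d\,X^j|^2 .
\end{equation}
If $\zeta=d\,X^j$, then $\E f(d\,X+Z)\le\E f(G)$.
\end{lemma}

\begin{proof}
Put $f_\tau(y)=-\ln\E_Ze^{-f(y+\sqrt{1-\tau}Z)}$. This function is convex by Pr\'ekopa's theorem
and has the Lipschitz bound of $f$. For $\tau<1$ it is smooth and satisfies
$\partial_\tau f_\tau+\frac12\tr\nabla^2f_\tau=\frac12|\nabla f_\tau|^2$. The process
\[
\Xi_\tau=B^j_\tau+\int_0^\tau\zeta+(1-\tau)\,d\,X
\]
goes from $d\,X$ to $G$. Put $u=\zeta-d\,X^j$. With respect to $B$ the drift of $\Xi$ is
\[
u+\sum_{l>j}(\gamma_l-d)\Delta^l=u+\sum_{l=j}^{K-1}\omega_l(X-X^l),
\]
where $\omega_j=\gamma_{j+1}-d\ge0$ and $\omega_l=\gamma_{l+1}-\gamma_l\ge0$ for $l>j$.

Given $\F^l_\tau$ with $l\ge j$, the vector $\Xi_\tau$ is a constant plus a nonnegative multiple of
$X$. Let $X'$ be a conditionally independent copy of $X$, and $\Xi'_\tau$ the corresponding vector.
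The gradient of a convex function is monotone, so
\[
\E\langle\nabla f_\tau(\Xi_\tau),X-X^l_\tau\rangle
=\tfrac12\E\langle\nabla f_\tau(\Xi_\tau)-\nabla f_\tau(\Xi'_\tau),X-X'\rangle\ge0 .
\]
It\^o's formula now gives
\[
\frac{d}{d\tau}\E f_\tau(\Xi_\tau)\ge\E\Big[\tfrac12|\nabla f_\tau|^2+\langle\nabla f_\tau,u\rangle\Big]
\ge-\tfrac12\E|u|^2 .
\]
Integration proves (\ref{cvx}). For the last statement apply (\ref{cvx}) to $tf$, divide by $t$
and let $t\downarrow0$.
\end{proof}

Let $\mu$ denote the standard Gaussian measure. The first term on the right of (\ref{cvx}) will
be estimated as follows.

\begin{lemma}\label{rare}
Let $1\le j<K$, $T_{j+1}\gtrsim A_{j+1}$, $\beta>0$ and $r>\frac12\beta^2(P-A_{j+1})$. Let $f\ge0$ be
$O(\sqrt N)$-Lipschitz, with $\mu(f>0)\le e^{-Nr}$; it may depend on $m_1,\dots,m_j$. Then
$G=B_1^j+\beta\int X^j$ satisfies $\E f(G)=o(N)$.
\end{lemma}

\begin{proof}
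There is a measure $\Prob'$ under which $G$ has law $\mu$ and is independent of $m_1,\dots,m_j$, with
$\ln(d\Prob/d\Prob')=\frac12\beta^2\int|X^j|^2+\beta\int X^jdB^j$. By (\ref{orth}), for some
$\delta>0$ this is below $N(r-\delta)$ with probability tending to one. Hence $\Prob(f(G)>0)\to0$.
Since $r>0$, the variable $f(B_1^j)$ has median zero for large $N$, and Gaussian concentration gives
$\E f(B^j_1)^2=O(N)$. As $|G-B_1^j|=O(\sqrt N)$, we get $\E f(G)^2=O(N^2)$. The Cauchy--Schwarz
inequality completes the proof.
\end{proof}

{\em We can now prove Theorem 2.} For $j\ge1$ and $d>0$ introduce the free energy of the subcode
with given $m_1,\dots,m_j$:
\begin{equation}
F_{j,d}(y)=\ln\E\big[e^{d\langle X,y\rangle-d^2NP/2}\,\big|\,m_1,\dots,m_j\big].
\end{equation}
It is convex and $O(\sqrt N)$-Lipschitz. The function $e^{F_{j,d}}$ is the conditional density of
$d\,X+Z$ with respect to $\mu$.

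We claim that for $k=K,\dots,2$,
\begin{equation}\label{claim}
T_l\gtrsim A_l\quad\mbox{for all }l\ge k,\qquad\mbox{when the speeds are }\gamma_i=\min(\beta_i,d_k).
\end{equation}
For these speeds $\gamma_k=\beta_k$ and $c_k-\gamma_l=(c_k-\beta_l)_+$. So Lemma \ref{test} with
$\lambda=1$ and (\ref{orth}) give (\ref{alt}). By (\ref{induction}) it is enough to prove
(\ref{claim}) for $l>k$. For $k=K$ there is nothing to prove. If $d_k=d_{k+1}$, this is the claim
for $k+1$. Otherwise $d=d_k\le\beta_{k+1}$; this is (\ref{middle}) for $k\le K-2$, and it is
automatic for $k=K-1$.

In this last case fix $l>k$. Put $r=\frac12d^2(P-A_l)+\delta$ and $f=(F_{l-1,d}-Nr)_+$. By Markov's
inequality $\mu(f>0)\le e^{-Nr}$. Use first the speeds $\min(\beta_i,d_l)$. They are at least $d$ for
$i\ge l$, and for them $T_l\gtrsim A_l$ is already known. Lemmas \ref{convex} and \ref{rare}, with
$j=l-1$ and $\beta=d$, give
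\begin{equation}\label{plain}
\E f(d\,X+Z)=o(N).
\end{equation}
Return to the speeds $\min(\beta_i,d_k)$. They equal $d$ for all $i\ge l$, so
$Y^l_\tau=B_\tau+\tau d\,X$. By It\^o's formula and (\ref{orth}),
\[
\frac1NF_{l-1,d}(Y^l_1)=\frac dN\int X^{l-1}dB^{l-1}+\frac{d^2}{2N}\int|X^{l-1}|^2
=\frac{d^2}2(P-T_l)+o(1).
\]
Since $\delta>0$ is arbitrary, (\ref{plain}) gives $T_l\gtrsim A_l$. The claim is proved.

It remains to use receiver 1. Suppose $P<A_1$. Take the speeds $\min(\beta_l,d_2)$, so that
$T_l\gtrsim A_l$ for $l\ge2$ and $P\ge A_2>0$. Choose $r$ with
$\frac12\beta_1^2(P-A_2)<r<R_1$. For each value of $m_1$ the function $F=F_{1,c_1}$ is real analytic
and not constant. So there is $t=t(m_1)$ with $\mu(F>t)=e^{-Nr}$. Put $f=(F-t)_+$ and
$G=B^1_1+\beta_1\int X^1$. By Lemma \ref{rare}, $\E f(G)=o(N)$.

Let $j\ge1$ be the largest index with $\beta_j<c_1$. The hypothesis $d_1\le d_2$ gives
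$\gamma_l=\beta_l$ for $l\le j$ and $\gamma_l\ge c_1$ for $l>j$. Hence $G=B^j_1+\int\zeta$ with
$\zeta=\beta_1X^1+\sum_{l=2}^j\beta_l\Delta^l$, and Lemma \ref{convex} applies with $d=c_1$. Here
\[
c_1X^j-\zeta=(c_1-\beta_1)X^1+\sum_{l\ge2}(c_1-\beta_l)_+\Delta^l .
\]
With $w_l=\frac12(c_1-\beta_l)_+^2$, orthogonality and summation by parts give
\[
\frac1{2N}\E\int|\zeta-c_1X^j|^2=w_1P-\sum_{l\ge2}(w_{l-1}-w_l)\E T_l
\le E_1-w_1(A_1-P)+o(1).
\]
Put
\[
\Omega(m_1)=\E\big[e^{-f(c_1X+Z)}\,\big|\,m_1\big]=\int\min(e^F,e^t)\,d\mu\le1 .
\]
By (\ref{cvx}) and Jensen's inequality, $-\E\ln\Omega\le N(E_1-2\delta)$ for some $\delta>0$ and all
large $N$. By Markov's inequality, $\Omega\ge e^{-N(E_1-\delta)}$ for a fraction at least
$\delta/E_1$ of the values of $m_1$.

Let $\mathcal D$ be the decoding set of $m_1$, and $p(m_1)$ the conditional error probability. Then
\[
e^te^{-Nr}\le\Omega(m_1)\le p(m_1)+e^t\mu(\mathcal D).
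\]
The decoding sets are disjoint and $r<R_1$. So $\mu(\mathcal D)\le\frac12e^{-Nr}$ for all but a
vanishing fraction of the values of $m_1$, and for these values $p(m_1)\ge\Omega(m_1)/2$. We obtain
$p_1\ge e^{-N(E_1-\delta)+o(N)}$, a contradiction. Thus $P\ge A_1$, and Theorem 2 is proved.

\medskip
{\em Finally we derive the Corollary.} As $\theta_k$ goes from $0$ to $c_k$, the left side of
(\ref{theta}) decreases continuously and strictly from $\infty$ to $0$. So $\theta_k$ is well defined.
The first term alone shows that $\theta_k\ge c_k/(1+\sqrt{E/R_k})\ge c_k/2$. Put
$\beta_l=\max(\theta_1,\dots,\theta_l)$ and $a_l=2R_l/\beta_l^2$. Then (\ref{range}) holds,
$d_1\le d_2$, and $d_k\le c_k\le\beta_{k+1}$ for $2\le k\le K-2$. Comparing (\ref{exps}) with
(\ref{theta}) gives $E_k\le E$. So by Theorem 2 the energy $A_1$ is necessary.

Conversely, merge the messages with equal $\beta_l$ into one message. If $k$ is the first index of such
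a group, then $\beta_k=\theta_k$, and so $E_k=E$. With the GREM code for the merged messages, receiver
$k$ decodes its whole group with exponent $E$. The other receivers of the group are at least as strong,
so they can do the same. Hence $A_1$ is sufficient.

\medskip
We see that the optimality of Derrida's model for one receiver extends to broadcasting only in part.
For example, take $(c_1,c_2,c_3)=(2,\frac54,2)$, $(\beta_1,\beta_2,\beta_3)=(1,\frac65,\frac32)$ and any
positive rates. By Theorems 1 and 3 the code (\ref{newcode}) beats every system of REMs. Here $c_1=c_3$,
so two terminals are enough for this effect if the stronger one has two messages with separate
reliability requirements.

Three questions are not settled here: the value of $P_{\min}$ in the case of Theorem 3, the rates below
the critical ones, and whether (\ref{middle}) can be replaced by $d_2\le\dots\le d_K$ when $K\ge4$.

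\begin{thebibliography}{99}
\bibitem{D1} B. Derrida, Phys. Rev. Lett. {\bf 45} (1980) 79.
\bibitem{D2} B. Derrida, J. Physique Lett. {\bf 46} (1985) L401.
\bibitem{So} N. Sourlas, Nature {\bf 339} (1989) 693.
\bibitem{G68} R. G. Gallager, Information Theory and Reliable Communication, Wiley, 1968, Ch. 8.
\bibitem{AS} A. Allakhverdian, D. Saakian, System of 2 Derrida's models with fixed correlation between
the spin configurations of subsystems, arXiv preprint, March 1996.
\bibitem{CB} T. M. Cover, IEEE Trans. Inf. Theory {\bf 18} (1972) 2; P. P. Bergmans, ibid. {\bf 20} (1974) 279.
\bibitem{GKS} R. G. Gallager, Probl. Peredachi Inf. {\bf 10}, no. 3 (1974) 3; J. K\"orner, A. Sgarro,
IEEE Trans. Inf. Theory {\bf 26} (1980) 670.
\bibitem{KM} Y. Kaspi, N. Merhav, arXiv:0906.1339.
\bibitem{AM} R. Averbuch, N. Merhav, arXiv:1702.08003.
\bibitem{Me} N. Merhav, IEEE Trans. Inf. Theory {\bf 55} (2009) 1250.
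\bibitem{WPA} L. Weng, S. S. Pradhan, A. Anastasopoulos, IEEE Trans. Inf. Theory {\bf 54} (2008) 2919.
\bibitem{Tan} V. Y. F. Tan, arXiv:2611.01583.
\bibitem{SP} C. E. Shannon, R. G. Gallager, E. R. Berlekamp, Inform. Control {\bf 10} (1967) 65;
E. A. Haroutunian, Probl. Peredachi Inf. {\bf 4}, no. 4 (1968) 37.
\bibitem{Du} T. E. Duncan, SIAM J. Appl. Math. {\bf 19} (1970) 215; T. T. Kadota, M. Zakai, J. Ziv,
IEEE Trans. Inf. Theory {\bf 17} (1971) 368.
\bibitem{LS} R. S. Liptser, A. N. Shiryaev, Statistics of Random Processes I, Springer, 2001, Chs. 6, 7.
\bibitem{BK} E. Bolthausen, N. Kistler, Ann. Appl. Probab. {\bf 16} (2006) 1.
\bibitem{BD} M. Bou\'e, P. Dupuis, Ann. Probab. {\bf 26} (1998) 1641; C. Borell, Potential Anal. {\bf 12} (2000) 49.
\bibitem{Pr} A. Pr\'ekopa, Acta Sci. Math. (Szeged) {\bf 34} (1973) 335.
\end{thebibliography}

\end{document}
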